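# Polynomial-Time Learning of Interacting Lattice Fermions Under General Quadratic Evolution

Claude

*Autonomous unpublished manuscript*

We prove that a fermionic state is learnable in polynomial time whenever it is prepared by a constant-depth interacting circuit on a lattice of fixed dimension, followed by an arbitrary quadratic evolution. The gates, the layout and the evolution are all unknown. No weakness, genericity or conditioning assumption is made. The learner receives only copies of the final state and reads one fixed-basis Majorana sign from each, nonadaptively. For $n$ modes and light cones of $\ell$ modes, $n^{O(\ell^3)}f^{-2}\log(1/\delta)$ copies give infidelity $f$ with failure probability $\delta$. A polynomial-time quantum computation turns this record into a preparation circuit. Every learner that reads one bit per copy needs $n^{\Omega(\ell)}$ copies. Our learner never locates the hidden modes. It descends a convex potential built from basis-independent norms, and we show that this descent cannot become trapped.

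## I. Introduction

Two large families of many-body states are known to be learnable, for different reasons. A Gaussian state is determined by its covariance, however far its modes have spread [1,2]. A state prepared by a shallow lattice circuit may be strongly interacting, but it can be rebuilt from the marginals of small regions [3–5]. Both arguments fail when the two preparations are composed. The interactions destroy Wick's theorem, and the quadratic evolution then spreads every small region over the whole system.

This composition describes interacting fermions after release into free evolution, or a short-range entangled state observed in the wrong orbitals. It contains the states of fermion sampling [6]. We ask whether copies of such a state suffice to find, efficiently, a circuit that prepares it.

Earlier answers restrict the interactions. Mele and Herasymenko [7] allow logarithmically many non-Gaussian gates. Heo, Shin and Oh [8] treat products of disjoint-branch blocks under number-conserving evolution. Amidi, Asadian and Moosavian [9], whose work is our starting point, allow general quadratic evolution. They obtain optimal copy counts for one known paired input, and for disjoint-branch blocks when reference states can be sent through the unknown circuit. The learners of [8,9] recover the blocks of a product input, and a lattice circuit need not leave any blocks to recover. With a Clifford unitary in place of the Gaussian one, product inputs have also been treated [10,11], and shallow inputs are left open in [10].

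Here we learn every constant-depth lattice input under every quadratic evolution, from target copies alone. Section II specifies the states and the access, and Section III gives the theorems and the learner. Examples and limitations follow. The proofs are in the appendices.

## II. Setting and access

### A. Setting

*Modes and quadratic evolution.* The $n$ modes have annihilators $a_x$ and Majorana operators $\gamma_{2x-1}=a_x+a_x^\dagger$, $\gamma_{2x}=-i(a_x-a_x^\dagger)$. For $I\subseteq\{1,\dots,2n\}$, let $\gamma_I$ be the product in increasing order. Every operator is a unique combination of these monomials, and its degree is the largest $|I|$ that occurs. A quadratic Hamiltonian of any range, with or without pairing, generates a Gaussian unitary $U_R$ with
$$U_R^\dagger\gamma_aU_R=\sum_bR_{ab}\gamma_b,\qquad R\in SO(2n).$$

*Target states.* Let $G$ be a graph on the modes, and let $B(x)$ consist of $x$ and its neighbours. A unitary $V$ is *local on $G$* if it commutes or anticommutes with fermion parity, and both $Va_xV^\dagger$ and $V^\dagger a_xV$ are polynomials in the modes of $B(x)$, for every $x$.

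Fix a function $M:\mathbb N\to\mathbb N$. The graph is *$M$-padded* if, for every $r$, some random partition into parts of size at most $M(r)$ keeps each given ball of radius $r$ inside one part with probability at least $1/2$.

The family $\mathcal F(\ell,M)$ consists of the states
$$|\Psi\rangle=U_RV|0\rangle, \tag{1}$$
where $R$ is arbitrary and $V$ is local on an $M$-padded graph with $|B(x)|\le\ell$ for all $x$. The learner knows $\ell$ and $M$, but not $G$, $V$ or $R$. Section IV checks that constant-depth lattice circuits qualify.

*Accuracy and computation.* A preparation is a qubit circuit, with ancillas, whose $n$ output qubits encode the modes by the Jordan–Wigner map. If its output is $\sigma$, its infidelity is $1-\langle\Psi|\sigma|\Psi\rangle$. Running time counts bit operations and elementary quantum gates.

### B. Access model

*Fixed-basis readout.* Each copy yields the sign of one Hermitian monomial $i^{|I|(|I|-1)/2}\gamma_I$ in the laboratory basis. All sets $I$ are chosen in advance. This is the first access model of [9], with monomials of higher constant degree.

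*Processing.* After acquisition the learner holds only a classical record. It may run circuits of its own on a quantum computer. It has no access to $U_R$, to $V$ or to the unevolved input.

## III. Results

### A. Learning interacting inputs

**Theorem 1** (Learning under general quadratic evolution). *Fix $\ell$ and $M$. For $0<f,\delta\le1/2$ there is a nonadaptive learner in the model of Section II.B that, for every $\Psi\in\mathcal F(\ell,M)$, returns a preparation of infidelity at most $f$ with probability at least $1-\delta$. It measures monomials of degree at most $16\ell^3$ on*
$$N_{\rm copies}=O_\ell\!\left(\frac{n^{64\ell^3}\log(n/\delta)}{f^2}\right) \tag{2}$$
*copies. Its running time and the size of its output are polynomial in $n$, $1/f$ and $\log(1/\delta)$.*

The copies serve only to estimate a table of moments. The theorem therefore also solves a marginal problem constructively. One quantum algorithm prepares every state of the family from its constant-order Majorana moments, given to inverse-polynomial accuracy in any orbital basis.

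### B. Necessary copies

The exponent in (2) must grow with the light cone, even when the input is known.

**Theorem 2** (Growth of the exponent). *There is an absolute constant $c>0$ with the following property. Let $\ell$ be a sufficiently large multiple of four, and let $n$ be a sufficiently large multiple of $\ell$. There is a product $\Xi$ of $\ell$-mode blocks such that learning every $U_R\Xi$ to infidelity $1/2$, with probability $2/3$, requires*
$$N_{\rm copies}\ge n^{c\ell}/\sqrt A$$
*if each copy is measured separately with at most $A$ outcomes. The measurements may be arbitrary and adaptive, and computation is unrestricted.*

### C. Learning procedure

Call a column $p$ of operators an *annihilator* if $p|\Psi\rangle=0$. Then $p^\dagger p$ is a nonnegative Hamiltonian with ground state $\Psi$. The moment table identifies the approximate annihilators of low degree. Minimizing the energy of one of them may end in a local minimum, so we maximize over a family:
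$$\Phi(\sigma)=\sum_{j=1}^J\max_{p\in\mathcal P_j}\operatorname{Tr}(\sigma p^\dagger p). \tag{3}$$
Here $J$ is a constant. The sets $\mathcal P_j$, defined in Appendix C, consist of approximate annihilators whose Lipschitz norm is certified by a semidefinite program.

*Descent learner (Theorem 1).*

1. Estimate all moments of $\Psi$ of degree at most $16\ell^3$. They determine $\Phi$.
2. Start with the circuit that prepares the vacuum.
3. Run the current circuit repeatedly to estimate low-degree moments of its output $\sigma$.
4. Minimize $\Phi(\mathcal E(\sigma))$ over channels $\mathcal E$ whose Kraus operators have constant degree. This is a convex program. Append the channel found to the circuit.
5. Repeat steps 3 and 4 polynomially many times, and return the circuit.

*Why descent succeeds.* The target is the vacuum of a hidden set of modes. Resetting a bounded region of these modes is a channel of constant degree in every Majorana basis, so it is a candidate in step 4. We show that random resets contract the Lipschitz norm, up to an error from the boundaries of the regions.

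The obstacle is that resets raise the degree, so the computable sets $\mathcal P_j$ are not invariant. We prove that the new high-degree terms are small, because a low-degree polynomial cannot locate a random boundary. Resets then map $\mathcal P_j$, up to small errors, into a shrunken copy of $\mathcal P_{j+1}$. The losses between levels telescope in (3), while the gains from contraction add.

*Sources of the method.* Resets inside a light cone underlie the known-geometry learners [4,5]. Preparation by dissipation goes back to [12], and its local minima are studied in [13]. Contraction of Lipschitz norms is the idea behind coarse Ricci curvature [14], with a fermionic counterpart in [15]. A maximum over Lipschitz observables defines the quantum Wasserstein distance of [16], proposed as a training loss in [17]. Our certificates come from the noncommutative sum-of-squares hierarchy [18]. The boundary lemma is an average-case form of the polynomial lower bound for ordered search [19], which we prove by block sensitivity [20].

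## IV. Examples

*Lattice circuits.* Place at most $w$ modes at each site of a subset of $\mathbb Z^D$. Apply $\Delta$ layers of arbitrary parity-preserving nearest-neighbour gates to a Fock state. A fixed number of Trotter steps of the Hubbard model, at any coupling, is one instance. The Fock state is absorbed into $V$ as a Majorana monomial. Join two modes when their sites are within distance $\Delta$ in the maximum norm. A randomly shifted grid of cubes of side $4Dr\Delta$ cuts a ball of radius $r$ with probability at most $1/2$. Hence we may take
$$\ell=w(2\Delta+1)^D,\qquad M(r)=w(4Dr\Delta)^D .$$

*Blocks.* A product of arbitrary definite-parity blocks of at most $k$ modes corresponds to disjoint cliques, with $\ell=M(r)=k$. This includes the paired input of [6,9].

*Other geometries.* Planar graphs have padded partitions with parts of diameter $O(r)$ [21]. Shallow circuits on an unknown planar graph of bounded degree are therefore covered. Also, $V$ need not be a circuit. The shift of all Majorana operators around a ring, which prepares the Kitaev chain, is local.

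## V. Scope and interpretation

Theorem 1 establishes polynomial time at each fixed depth. It is not a practical algorithm: on a lattice, the time exponent supplied by our proof is an iterated exponential in $\ell$. The processing is quantum. The output is a general circuit with ancillas, and need not have the form (1).

On their own families, the learners of [8,9] are much cheaper and use classical processing. They also allow certain blocks with unboundedly many modes, which lie outside $\mathcal F(\ell,M)$.

For one-bit readout, our theorems place the copy exponent between $\Omega(\ell)$ and $O(\ell^3)$. Theorem 2 gives no bound for collective measurements or for measurements with exponentially many outcomes.

## VI. Discussion

Learning a shallow lattice state requires only that a local mode basis exist. The learner does not have to know that basis or recover it. This is also why no conditioning promise appears. A nearly Gaussian input may determine its site basis very poorly, but the potential never refers to that basis.

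Three extensions are left open. Expander graphs have no padded partitions. Continuous-time interactions produce light cones with tails. A long-range quadratic evolution placed *before* the interactions makes the hidden resets nonlocal.

## Appendix A. Observable algebra and certified norms

*Frames.* Fix a target (1). In Appendices A–C, $\gamma_a$ denotes the *site* operator $U_R\gamma_aU_R^\dagger$, unless the laboratory basis is named. Lemma A.2 shows that our norms are the same in both bases.

The *hidden* operators $\tilde\gamma_a$ and $b_x$ are the conjugates by $U_RV$ of the laboratory operators $\gamma_a$ and $a_x$. The target is the vacuum of the $b_x$, so
$$\mathcal N=\sum_xb_x^\dagger b_x\succeq 1-|\Psi\rangle\langle\Psi|. \tag{A.1}$$
A *normal monomial* is a product of one factor from $\{1,b_x,b_x^\dagger,b_x^\dagger b_x\}$ for each mode. Normal monomials form an operator basis.

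A set of modes also stands for the set of its Majorana indices. We write $B(K)$ for the union of $B(x)$ over the modes met by $K$. By locality, a hidden operator at $x$ is a polynomial in the site operators on $B(x)$, and conversely. Site degree and hidden degree therefore differ by at most the factor
$$\kappa=2\ell .$$
"Degree" means site degree, which equals laboratory degree. Both frames have the same parity automorphism $\alpha$, which negates odd operators.

*Constants.* "Bounded" means bounded by a function of $\ell$ alone, and $C$ denotes bounded constants. All polynomials in the lemmas have bounded degree. They may have any number of rows.

We use Markov's polynomial inequality. If $F$ has degree $k$ and $\|F\|\le1$ on $[0,1]$, then $\|F'\|\le2k^2$ there. It holds for values in any normed space, by applying linear functionals.

### A.1. Certified norms

Consider matrices $X$ with operator entries and a fixed finite set of columns. A *pseudo-state of order $q$* is a linear functional $\omega$ on the square matrices of degree at most $2q$ such that $\omega(1)=1$ and $\omega(X^\dagger X)\ge0$ whenever $\deg X\le q$. For such $X$ put
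$$|X|_\omega=\omega(X^\dagger X)^{1/2},\qquad \|X\|_q=\max_\omega|X|_\omega .$$
Each $|\cdot|_\omega$ is a Hilbert seminorm, and its squares add when matrices are stacked vertically.

True states are pseudo-states, so $\|X\|_q$ is at least the operator norm. Equality holds for scalar matrices. The norm is nonincreasing in $q$ and is invariant under degree-preserving $*$-automorphisms.

Below, $q$ is any integer exceeding all the degrees involved, and $q'$ is a sufficiently large bounded multiple of $q$. By monotonicity, boundedly many inequalities of this kind can be chained. No constant $C$ depends on $q$.

**Lemma A.1** (Products and sparse matrices).

*(a) If $\omega$ has order at least $q+\deg Y$, then $|XY|_\omega\le\|X\|_q|Y|_\omega$.*

*(b) Suppose each entry of $X$ is a sum of terms $zU$, where $|z|\le z_0$ and $U$ is a unitary of degree at most $q$. If each row and each column contains at most $k$ terms, then $\|X\|_q\le kz_0$.*

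*Proof.* (a) The functional $Z\mapsto\omega(Y^\dagger ZY)$ is positive at order $q$ and has mass $|Y|_\omega^2$. Normalize it. If the mass is zero, first add a small multiple of the trace and pass to the limit.

(b) By König's edge-colouring theorem, $X$ is a sum of $k$ matrices with at most one term in each row and column. For each such matrix $X_i$, the product $X_i^\dagger X_i$ is scalar, diagonal and at most $z_0^2$. ∎

### A.2. The Lipschitz seminorm

Define the right derivative, acting entrywise, by
$$\partial_aX=\tfrac12\bigl(X\gamma_a-\gamma_a\alpha(X)\bigr).$$
It sends $\gamma_I$ to $\gamma_I\gamma_a$ if $a\in I$, and to zero otherwise. The $\partial_a$ anticommute. Let $\partial_K$ be their ordered product over a set $K$.

For a column $p$, let $\nabla p$ be the matrix whose columns are $\partial_Kp$ for $K\ne\emptyset$. We keep only sets $K$ of bounded size, since all other derivatives vanish. Put
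$$L_q(p)=\|\nabla p\|_q .$$
Write $p=p_\le+p_>$, where $p_>$ collects the monomials of degree greater than $\kappa$. Define $\tilde\partial_a$ and $\tilde\nabla$ in the same way from the hidden operators.

**Lemma A.2** (Covariance and influences).

*(a) $L_q(p)$ and $p_>$ are the same in all Majorana bases related by $O(2n)$. Moreover $L_q(p_>)\le CL_q(p)$.*

*(b) Let $Z_1,\dots,Z_m$ be disjoint sets of modes, and let $E_\theta$ delete all monomials that meet $Z_\theta$. Then $E_\theta$ contracts both $\|\cdot\|_q$ and $L_q$. The stack of the $m$ matrices $X-E_\theta X$ has norm at most $C\|X\|_q$, whatever the value of $m$.*

*Proof.* *(a).* The derivative $\partial_a$ depends linearly on $\gamma_a$. Both $(\gamma_I)_{|I|=k}$ and $(\partial_K)_{|K|=k}$ transform by the orthogonal matrix $\wedge^kR$. A change of basis thus preserves homogeneous components and multiplies $\nabla p$ on the right by a scalar orthogonal matrix.

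In particular, flipping the signs of Majorana operators preserves $L_q$. Independent random signs of mean $t$ multiply the component of degree $k$ by $t^k$. Interpolation at boundedly many values of $t$ bounds each component.

*(b).* The map $E_\theta$ averages over the sign flips on $Z_\theta$, so it is a contraction. For $\Theta\subseteq\{1,\dots,m\}$ consider
$$F(t)=\prod_{\theta\in\Theta}(1-t+tE_\theta)X .$$
Its degree in $t$ is at most $\deg X$, and $\|F(t)\|_q\le\|X\|_q$ on $[0,1]$. Markov's inequality at $t=0$ gives $\|\sum_{\theta\in\Theta}(X-E_\theta X)\|_q\le C\|X\|_q$. For independent uniform signs $\xi_\theta$, therefore,
$$\sum_\theta|X-E_\theta X|_\omega^2=\mathbb E\Bigl|\sum_\theta\xi_\theta(X-E_\theta X)\Bigr|_\omega^2\le4C^2\|X\|_q^2 .$$
∎

**Lemma A.3** (Site and hidden derivatives). *If $a$ belongs to mode $x$, there are hidden polynomials $Y_K$ on $B(x)$ such that, for all $X$,*
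$$\partial_aX=\sum_{\emptyset\ne K\subseteq B(x)}(\tilde\partial_KX)\,Y_K. \tag{A.2}$$
*Furthermore $\|\nabla p\|_{q'}\le C\|\tilde\nabla p\|_q$. Both statements also hold with the frames exchanged.*

*Proof.* *One derivative.* Let $r_a$ be right multiplication by $\tilde\gamma_a$. The $r_a$ obey the Majorana relations, and $\tilde\partial_ar_b+r_b\tilde\partial_a=\delta_{ab}$. For a set $Z$, every polynomial in the maps $r_a,\tilde\partial_a$ with $a\in Z$ thus has the normal form
$$X\mapsto\sum_{K\subseteq Z}(\tilde\partial_KX)Y_K,$$
with $Y_K$ supported on $Z$. If the map kills constants, then $Y_\emptyset=0$.

The map $X\mapsto\tilde\gamma_a\alpha(X)$ equals $r_a-2\tilde\partial_a$. A product of an odd number of these maps is $X\mapsto\pm\tilde\gamma_I\alpha(X)$. Since $\gamma_a$ is an odd hidden polynomial on $B(x)$, it follows that $\partial_a$ has such a normal form with $Z=B(x)$. It kills constants, which proves (A.2). The coefficients are bounded, because each hidden coefficient of the unitary $\gamma_a$ has modulus at most one.

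*Several derivatives.* Split a set $K$ into clusters, joining two modes when their neighbourhoods intersect. The product of the derivatives in one cluster has a normal form on the neighbourhood of that cluster, with no empty derivative. Generators belonging to different clusters anticommute. Hence
$$\partial_Kp=\sum_{K'}(\tilde\partial_{K'}p)\,Y_{K'K},$$
where $K'\subseteq B(K)$ and $K'$ meets the neighbourhood of every cluster.

Thus each of $K,K'$ lies within bounded distance of the other. Every row and column of $Y$ therefore contains boundedly many hidden monomials, with bounded coefficients. Apply Lemma A.1 to $\nabla p=(\tilde\nabla p)Y$. The argument is symmetric in the two frames. ∎

### A.3. Hidden resets

Let $S$ be a set of modes. For $I$ inside $S$ and $I'$ outside $S$, define
$$(\tilde\gamma_I\tilde\gamma_{I'})^S=\bigl(\tilde\gamma_I|\Psi\rangle\bigr)\otimes\tilde\gamma_{I'},\qquad \mathcal R_S(\tilde\gamma_I\tilde\gamma_{I'})=\langle\Psi|\tilde\gamma_I|\Psi\rangle\,\tilde\gamma_{I'} .$$
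The first expression is a column of $2^n$ operators. Extend both maps linearly and entrywise. Neither increases hidden degree.

The reset $\mathcal R_S$ kills the normal monomials that meet $S$ and fixes all others. In particular, it preserves expectations in $\Psi$, and $\mathcal R_S\mathcal N\preceq\mathcal N$.

**Lemma A.4** (Resets). *For every $S$,*
$$(X^S)^\dagger X^S=\mathcal R_S(X^\dagger X),\qquad \|X^S\|_{q'}\le\|X\|_q,\qquad L_{q'}(p^S)\le CL_q(p). \tag{A.3}$$
*If $a$ belongs to mode $x$, then*
$$\partial_a(X^S)=\begin{cases}(\partial_aX)^S,&B(x)\cap S=\emptyset,\\ 0,&B(x)\subseteq S.\end{cases} \tag{A.4}$$

*Proof.* *The first identity.* Check it on pairs of hidden monomials. If the product of their parts in $S$ is odd, both sides vanish, because $\Psi$ has definite parity. If it is even, it commutes with the parts outside $S$, and the two sides agree. Consequently $\mathcal R_S$ is positive and unital.

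*Norms.* If $\deg Q\le q$, then $\deg Q^S\le\kappa^2q$. Thus $\omega\circ\mathcal R_S$ is a pseudo-state of order $q$ whenever $\omega$ has order $\kappa^2q$. This gives the second claim in (A.3).

*Derivatives.* For $a$ outside $S$, both $r_a$ and $\tilde\partial_a$ commute with $X\mapsto X^S$. For $a$ inside $S$, we have $\tilde\partial_a(X^S)=0$. With (A.2), this proves (A.4). It also shows that $\tilde\nabla(p^S)$ is $(\tilde\nabla p)^S$ with some columns set to zero. Two uses of Lemma A.3 give the last claim in (A.3). ∎

The *type* of a normal monomial is the triple $e=(e_1,e_2,e_3)$ that counts its factors $b_x$, $b_x^\dagger$ and $b_x^\dagger b_x$. Its hidden degree is $e_1+e_2+2e_3$. Let $p_e$ be the component of $p$ of type $e$.

**Lemma A.5** (Annihilators are bounded by the hidden number). *For every type, $L_{q'}(p_e)\le CL_q(p)$. If $p|\Psi\rangle=0$, then*
$$p^\dagger p\preceq C\,L_q(p)^2\,\mathcal N. \tag{A.5}$$

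*Proof.* *Types.* The column $\mathcal R_Sp$ is $p^S$ multiplied on the left by a scalar contraction, so $L_{q'}(\mathcal R_Sp)\le CL_q(p)$.

The same bound holds for a phase automorphism $\beta:b_x\mapsto e^{i\phi_x}b_x$. Indeed, $\beta$ preserves hidden degree, so $\|\beta X\|_{q'}\le\|X\|_q$. Also $\tilde\nabla(\beta p)$ equals $\beta(\tilde\nabla p)$ times a scalar orthogonal matrix, so Lemma A.3 applies.

Let $|z|\le u\le1$ with $u>0$. Independently at each mode, reset with probability $1-u$, and otherwise apply a random phase of mean $z/u$. The average result is $\sum_ez^{e_1}\bar z^{e_2}u^{e_3}p_e$, and its seminorm is at most $CL_q(p)$. These boundedly many functions of $(z,u)$ are linearly independent. Interpolation bounds each $p_e$.

*Euler's identity.* If $p|\Psi\rangle=0$, only types with $e_1+e_3\ge1$ occur. Put $p^\circ=\sum_ep_e/(e_1+e_3)$ and
$$\delta_xX=Xb_x^\dagger-b_x^\dagger\alpha(X)=(\tilde\partial_{2x-1}-i\tilde\partial_{2x})X .$$
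For a normal monomial $X$, the product $(\delta_xX)b_x$ equals $X$ if $X$ contains the operator $b_x$, and is zero otherwise. Hence $p=\sum_x(\delta_xp^\circ)b_x$. The matrix with columns $\delta_xp^\circ$ has operator norm at most $\sqrt2\,\|\tilde\nabla p^\circ\|_{q'}\le CL_q(p)$. This proves (A.5). ∎

## Appendix B. Contraction under random resets

### B.1. Low-degree polynomials cannot locate a boundary

**Lemma B.1** (Ordered search). *For every $k$ and $\zeta>0$ there are arbitrarily large $m$ with the following property, for all $n$. Let $z^1\ge\dots\ge z^m$ be a coordinatewise decreasing chain in $\{0,1\}^n$. Let $g_1,\dots,g_m$ be nonnegative functions of degree at most $k$ on the cube, with $\sum_\theta g_\theta\le1$. Then*
$$\frac1m\sum_{\theta=1}^mg_\theta(z^\theta)\le\zeta .$$

*Proof.* *Disjoint changes.* Let $g$ have degree at most $k$ and values in $[0,1]$. Suppose $y_1,\dots,y_W$ differ from $y$ on pairwise disjoint sets. Choose any subfamily of these changes, and apply each independently with probability $t$. The mean of $g$ is a polynomial in $t$ of degree at most $k$. Its derivative at zero is the sum of $g(y_i)-g(y)$ over the subfamily. Treating positive and negative terms separately, Markov's inequality gives
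$$\sum_{i=1}^W|g(y_i)-g(y)|\le4k^2. \tag{B.1}$$

*A tree.* Take $m=2^{hW}$, and view $1,\dots,m$ as the leaves of a complete binary tree. Coordinates that are constant along the chain stay fixed throughout. Every other coordinate changes between exactly one pair of consecutive leaves. Assign it to their lowest common ancestor. Two leaves under a node $v$ then agree on all coordinates assigned outside the subtree of $v$.

Choose a preferred child at every node, independently and uniformly. Following the preferences leads to a uniform leaf $\theta$. Divide the levels into $h$ consecutive windows of $W$ levels, and choose a level $k_i$ independently and uniformly in each window.

Let $\Theta$ be the set of $2^h$ leaves reached by taking both children at the chosen levels and the preferred child elsewhere. Given the chosen levels and $\Theta$, the leaf $\theta$ is uniform in $\Theta$.

*One string for all of $\Theta$.* For a node $v$, let $\theta(v)$ be the leftmost leaf of $\Theta$ among those whose common ancestor with $v$ is deepest. Define $y$ by copying the coordinates assigned to $v$ from $z^{\theta(v)}$. Since $y$ depends only on $\Theta$,
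$$\mathbb E\,g_\theta(y)=2^{-h}\,\mathbb E\sum_{\theta'\in\Theta}g_{\theta'}(y)\le2^{-h}.$$

*Comparison with $z^\theta$.* Fix the preferences. Let $A_l$ be the set of coordinates assigned to the level-$l$ ancestor of $\theta$ or to the subtree of its other child. These sets are disjoint, and they cover all assigned coordinates.

If $l$ is not a chosen level, the values of $y$ on $A_l$ are copied from leaves under the preferred child. They therefore agree with $z^\theta$. If $l=k_i$, these values depend only on $k_i,\dots,k_h$.

Pass from $z^\theta$ to $y$ by overwriting $A_{k_h},\dots,A_{k_1}$, in this order. Before $A_{k_i}$ is overwritten, the current string depends only on $k_{i+1},\dots,k_h$. Given these levels, the $W$ choices of $k_i$ change disjoint sets. By (B.1), each step changes $g_\theta$ by at most $4k^2/W$ on average. Hence
$$\mathbb E\,g_\theta(z^\theta)\le2^{-h}+4hk^2/W .$$
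Choose $h$ large, and then $W$. ∎

### B.2. The random reset

Fix $m$ and $s\in[0,1]$. Draw a padded partition at radius $2m$. Let $h(x)$ be the distance from $x$ to the complement of its part, possibly infinite. Independently draw $\theta$ uniformly from $\{1,\dots,m\}$.

The *core* of a part consists of its modes with $h(x)>2\theta$. Select each part independently with probability $s$, and let $S$ be the union of the selected cores. The boundary layers
$$Z_\theta=\{x:h(x)\in\{2\theta,2\theta+1\}\}$$
are disjoint. Three facts follow from the definitions:

1. Each mode lies in $S$ with probability at least $s/2$.
2. Each mode lies in $Z_\theta$ with probability at most $1/m$.
3. If $x\notin Z_\theta$, then $B(x)$ is contained in $S$ or is disjoint from $S$.

Put $P_s=\mathbb E\,\mathcal R_S$. Let $p^\sharp$ be the stack of the columns $p^S$ over all outcomes, each weighted by the square root of its probability. By (A.3),
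$$(p^\sharp)^\dagger p^\sharp=P_s(p^\dagger p). \tag{B.2}$$

**Lemma B.2** (Contraction with little growth of degree). *For every $\zeta>0$ there is an $m$, depending only on $\ell$ and $\zeta$, such that for all $s$ and all $p$ of degree at most $\kappa^3$,*
$$L_{q'}(p^\sharp)\le\bigl(\sqrt{1-s/2}+\zeta\bigr)L_q(p), \tag{B.3}$$
$$L_{q'}\bigl((p^\sharp)_>\bigr)\le CL_q(p_>)+\zeta L_q(p). \tag{B.4}$$
*Neither $C$ nor the ratio $q'/q$ depends on $s$, $\zeta$ or $m$.*

*Proof.* By homogeneity assume $L_q(p)\le1$. Fix a pseudo-state $\omega$ of order $q'$.

*Splitting the columns.* Let $\Pi_S$ be the scalar diagonal projector onto the columns $K$ with $B(K)\cap S=\emptyset$. Let $\Pi_\theta$ project onto the columns that meet $Z_\theta$. The values of $\omega$ on the diagonal matrix units form a probability distribution on the columns. Facts 1 and 2 therefore give
$$\mathbb E|\Pi_S|_\omega^2\le1-s/2,\qquad \mathbb E|\Pi_\theta|_\omega^2\le C/m. \tag{B.5}$$

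Let $u$ be any column of bounded degree. By fact 3 and (A.4), the matrices $\nabla(u^S)$ and $(\nabla u)^S\Pi_S$ agree on every column that avoids $Z_\theta$. Their difference has norm at most $CL_q(u)$, by (A.3). Lemma A.1(a) yields
$$|\nabla(u^S)|_\omega\le|(\nabla u)^S\Pi_S|_\omega+CL_q(u)\,|\Pi_\theta|_\omega. \tag{B.6}$$

*Contraction.* Take $u=p$. By (A.3) and Lemma A.1(a), the first term on the right is at most $|\Pi_S|_\omega$, with coefficient exactly one. Minkowski's inequality and (B.5) give
$$|\nabla p^\sharp|_\omega\le\sqrt{1-s/2}+C/\sqrt m .$$
This proves (B.3) for large $m$.

*Terms that keep their degree.* By (A.3) and Lemma A.2(a), the part $p_>$ contributes at most $CL_q(p_>)$ to (B.4). Split the rest as $p_\le=E_\theta p_\le+u_\theta$, with $E_\theta$ as in Lemma A.2.

By fact 3, a monomial that avoids $Z_\theta$ equals $\pm\gamma_I\gamma_{I'}$ with $B(I)\subseteq S$ and $B(I')\cap S=\emptyset$. Its image under $X\mapsto X^S$ is $\pm(\gamma_I|\Psi\rangle)\otimes\gamma_{I'}$. Thus $(E_\theta p_\le)^S$ has degree at most $\kappa$ and contributes nothing to (B.4). By Lemma A.2(a), it remains to make $\mathbb E|\nabla(u_\theta^S)|_\omega^2$ small, uniformly in $\omega$.

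*Terms at the boundary.* Put $X=\nabla p_\le$ and $X_\theta=X-E_\theta X$. The matrices $\nabla u_\theta$ and $X_\theta$ have bounded norms and agree on the columns that avoid $Z_\theta$. Hence (B.6) gives
$$|\nabla(u_\theta^S)|_\omega\le g_\theta(S)^{1/2}+C|\Pi_\theta|_\omega,\qquad g_\theta(S)=|X_\theta^S\Pi_S|_\omega^2. \tag{B.7}$$

Fix the partition, and regard
$$g_\theta(S)=\omega\bigl(\Pi_S\,\mathcal R_S(X_\theta^\dagger X_\theta)\,\Pi_S\bigr)$$
as a function of the indicator $z$ of an *arbitrary* set $S$. The entry of $\Pi_S$ at $K$ is $\prod_{x\in B(K)}(1-z_x)$. The reset multiplies a normal monomial by the product of $1-z_x$ over its modes. Thus $g_\theta$ is nonnegative and has bounded degree. Lemma A.2(b) and (A.3) give $\sum_\theta g_\theta(S)\le C$ for every $S$.

Now fix the selected parts as well. The actual reset sets form a decreasing chain in $\theta$. By Lemma B.1, a suitable $m$ makes $\mathbb E\,g_\theta(S)$ as small as we wish. Together with (B.5) and (B.7), this proves (B.4). ∎

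## Appendix C. Descent and the proof of Theorem 1

### C.1. The potential

Put $d=\kappa^3$, and let $\Lambda=O_\ell(n^d)$ be the number of monomials of degree at most $d$. Fix a bounded integer $q_1$ exceeding all the degrees in Appendices A and B. For $1\le j\le J+1$ set
$$q_j=q_1C_1^{\,j-1},\qquad \eta_j=s^2C_1^{\,j-J-1}.$$
The integer $C_1$, the probability $s$ and the number $J$ are chosen in Lemma C.2, in this order. The constants in Lemma C.1 do not depend on them. Let $0<\nu\le\eta_1$ and $\tau=\eta_1\nu/\Lambda$.

The moment table defines a linear functional $\hat y$ on operators of degree at most $2d$. We work on the event that every laboratory monomial of such degree satisfies
$$|\hat y(\gamma_I)-\langle\Psi|\gamma_I|\Psi\rangle|\le\tau/(4\Lambda^2). \tag{C.1}$$

Let $\mathcal P_j$ consist of the columns $p=\sum_{|I|\le d}c_I\otimes\gamma_I$, written in the laboratory basis with vector coefficients, such that
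$$L_{q_j}(p)\le1,\qquad L_{q_j}(p_>)\le\eta_j,\qquad \|c_\emptyset\|\le\Lambda,\qquad \hat y(p^\dagger p)\le\tau. \tag{C.2}$$
These conditions depend only on the Gram matrix of the $c_I$. They define a compact convex set of Gram matrices. Put
$$\Phi_j(\sigma)=\max_{p\in\mathcal P_j}\operatorname{Tr}(\sigma p^\dagger p),\qquad \Phi=\sum_{j=1}^J\Phi_j,\qquad \langle\mathcal N\rangle_\sigma=\operatorname{Tr}(\sigma\mathcal N).$$

For $I\ne\emptyset$, the vector $\pm c_I$ is the constant term of $\partial_Ip$. The first condition in (C.2) thus gives $\|c_I\|\le1$. With the third condition, (C.1) gives $\bigl|\hat y(p^\dagger p)-\|p\Psi\|^2\bigr|\le\tau$. We draw two conclusions:

- Every $p\in\mathcal P_j$ has $\|p\Psi\|^2\le2\tau$.
- An exact annihilator of degree at most $d$ that meets the first two conditions belongs to $\mathcal P_j$. Indeed, its constant term obeys $\|c_\emptyset\|\le\sum_{I\neq\emptyset}\|c_I\|\le\Lambda$.

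**Lemma C.1** (Rounding to an exact annihilator). *For every $p\in\mathcal P_j$ there is an annihilator $\bar p$ of hidden degree at most $\kappa^2$ with*
$$L_{q_j'}(p-\bar p)\le C\eta_j,\qquad \pm(p^\dagger p-\bar p^\dagger\bar p)\preceq C(\eta_j\mathcal N+\nu). \tag{C.3}$$
*Moreover, for some $c_0>0$ depending only on $\ell$,*
$$p^\dagger p\preceq C(\mathcal N+\nu),\qquad c_0\langle\mathcal N\rangle_\sigma\le\Phi_j(\sigma)\le C(\langle\mathcal N\rangle_\sigma+\nu). \tag{C.4}$$

*Proof.* *Three components.* Write $p=p^{\rm c}+p^{\rm h}+\bar p$. Here $p^{\rm c}$ collects the types with $e_1=e_3=0$, and $p^{\rm h}$ collects the remaining types of hidden degree above $\kappa^2$. Both $p^{\rm h}$ and $\bar p$ are annihilators.

The part $p_\le$ has hidden degree at most $\kappa^2$, so $p^{\rm h}$ depends only on $p_>$. Lemma A.5 gives $L_{q_j'}(p^{\rm h})\le C\eta_j$.

Each site monomial of $p$ expands into boundedly many normal monomials. Thus $p^{\rm c}$ has at most $C\Lambda$ terms. Its monomials map $\Psi$ to orthonormal vectors, so the squared norms of its coefficients sum to $\|p\Psi\|^2\le2\tau$. Each monomial has bounded operator norm and bounded Lipschitz seminorm. By Cauchy–Schwarz, both quantities for $p^{\rm c}$ are at most
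$$C\sqrt{\Lambda\tau}=C\sqrt{\eta_1\nu}\le C\eta_1 .$$
This proves the first bound in (C.3).

*Energies.* Put $v=p-\bar p$. By (A.5), $\bar p^\dagger\bar p\preceq C\mathcal N$ and $v^\dagger v\preceq C(\eta_j^2\mathcal N+\eta_1\nu)$. The inequality
$$\pm(p^\dagger p-\bar p^\dagger\bar p)\preceq\eta_j\,\bar p^\dagger\bar p+(1+\eta_j^{-1})\,v^\dagger v$$
gives the second bound in (C.3), and then the upper bounds in (C.4).

*Lower bound.* The column $b=(b_x)_x$ is an annihilator of degree at most $\kappa$, and $b^\dagger b=\mathcal N$. The matrix $\tilde\nabla b$ is a scalar contraction. By Lemma A.3, $L_{q_1}(b)\le C$ once $q_1$ is a large enough bounded integer. A fixed multiple of $b$ therefore lies in every $\mathcal P_j$. ∎

### C.2. Absence of traps

Let $\mathcal L$ be the derivative at zero of $P_t$ with respect to the selection probability $t$:
$$\mathcal L=\mathbb E\sum_{\text{cores }Q}(\mathcal R_Q-\mathrm{id}).$$
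The expectation is over the partition and $\theta$.

**Lemma C.2** (Negative drift). *The parameters $C_1,s,J,m$ can be chosen as functions of $\ell$ so that the following holds. Let $\sigma$ be any state, let $p_j$ attain $\Phi_j(\sigma)$, and put $H=\sum_{j\le J}p_j^\dagger p_j$. Then*
$$\operatorname{Tr}(\sigma\mathcal LH)\le-\langle\mathcal N\rangle_\sigma+O_\ell(\nu).$$

*Proof.* Take $m$ from Lemma B.2 with $\zeta=\eta_1$. The constants $C$ below are independent of $C_1,s,J,m$. Fix $j\le J$ and write $p=p_j$. We suppress the argument $\sigma$.

*Passing to the next level.* The column $\bar p^\sharp$ is an annihilator by (B.2). Its hidden degree is at most $\kappa^2$, so its degree is at most $d$. By Lemmas A.2, B.2 and C.1, and since $\eta_1\le\eta_j\le s^2$,
$$L_{q_j'}(\bar p^\sharp)\le\bigl(\sqrt{1-s/2}+s^2\bigr)(1+Cs^2),\qquad L_{q_j'}\bigl((\bar p^\sharp)_>\bigr)\le C\eta_j .$$
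For small $s$ the first bound is at most $\sqrt{1-s/4}$. Choose $C_1$ larger than both $2C$ and the bounded ratio $q_j'/q_j$. Then
$$\bar p^\sharp/\sqrt{1-s/4}\ \in\ \mathcal P_{j+1}. \tag{C.5}$$

*From a finite step to a derivative.* Put $F(t)=\operatorname{Tr}[\sigma P_t(p^\dagger p)]$. A normal monomial that meets $k$ cores survives with probability $(1-t)^k$. Thus $F$ is a polynomial of bounded degree.

Resets are positive and do not increase $\mathcal N$. By (C.4), $0\le F\le C(\langle\mathcal N\rangle+\nu)$ on $[0,1]$. Two uses of Markov's inequality give $|F''|\le C(\langle\mathcal N\rangle+\nu)$ there.

We have $F(0)=\Phi_j$. By (B.2), (C.3) and (C.5),
$$F(s)\le(1-s/4)\Phi_{j+1}+C(s^2\langle\mathcal N\rangle+\nu).$$
Taylor's formula and $\Phi_{j+1}\ge c_0\langle\mathcal N\rangle$ now yield
$$F'(0)\le\frac{\Phi_{j+1}-\Phi_j}{s}-\Bigl(\frac{c_0}{4}-Cs\Bigr)\langle\mathcal N\rangle+\frac{C\nu}{s}.$$
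Fix $s$ so that also $Cs\le c_0/8$.

*Telescoping.* Sum over $j\le J$, and bound $\Phi_{J+1}$ by (C.4):
$$\operatorname{Tr}(\sigma\mathcal LH)\le\Bigl(\frac Cs-\frac{c_0J}{8}\Bigr)\langle\mathcal N\rangle+\frac{CJ\nu}{s}.$$
Choose $J$ so that the bracket is at most $-1$. ∎

From now on the constants may depend on these parameters, which are functions of $\ell$.

Put $g=2M(2m)$. Let $\mathcal C$ be the convex set of channels
$$\mathcal E_\chi(\sigma)=\sum_{|I|,|I'|\le g}\chi_{II'}\,\gamma_I\sigma\gamma_{I'}^\dagger,\qquad \chi\succeq0,\qquad \sum_{I,I'}\chi_{II'}\gamma_{I'}^\dagger\gamma_I=1,$$
with $\chi_{II'}=0$ when $|I|+|I'|$ is odd. These are the channels with Kraus operators of definite parity and degree at most $g$. The set is the same in the site and laboratory bases. It maps states that commute with parity to such states.

**Lemma C.3** (One step). *Put $t=\nu/n^3$. For every state $\sigma$ that commutes with parity, some $\mathcal E\in\mathcal C$ satisfies*
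$$\Phi(\mathcal E(\sigma))\le(1-t/C)\,\Phi(\sigma)+Ct\nu. \tag{C.6}$$

*Proof.* *The channel.* The channel with Kraus operators $b_xb_x^\dagger$ and $b_x$ acts on even observables as $\mathcal R_{\{x\}}$. Composing these channels over a core $Q$ realizes $\mathcal R_Q$. The set $B(Q)$ lies within one part, so the composition belongs to $\mathcal C$.

There are at most $n$ cores and $t\le1/n$. A convex combination $\mathcal E\in\mathcal C$ of these channels and the identity therefore acts on even observables as $\mathrm{id}+t\mathcal L$. Odd observables have zero mean in both $\sigma$ and $\sigma'=\mathcal E(\sigma)$, and $\mathcal L$ preserves parity. Hence, for all $X$,
$$\operatorname{Tr}(\sigma'X)=\operatorname{Tr}[\sigma(X+t\mathcal LX)].$$

*The decrease.* Choose $H$ as in Lemma C.2 at the *new* state $\sigma'$. Then
$$\Phi(\sigma')=\operatorname{Tr}(\sigma H)+t\operatorname{Tr}(\sigma'\mathcal LH)-t^2\operatorname{Tr}(\sigma\mathcal L^2H).$$
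The first term is at most $\Phi(\sigma)$. In operator norm, $\|\mathcal L\|\le2n$ and $\|H\|\le Cn$. The last term is thus at most $Ct^2n^3=Ct\nu$. Lemma C.2 gives
$$\Phi(\sigma')\le\Phi(\sigma)-t\langle\mathcal N\rangle_{\sigma'}+Ct\nu .$$
Insert $\langle\mathcal N\rangle_{\sigma'}\ge\Phi(\sigma')/C-\nu$ from (C.4), and rearrange. ∎

### C.3. Accuracy and resources

*Proof of Theorem 1.* *Accuracy.* Start from the laboratory vacuum $\sigma_0$, for which $\Phi(\sigma_0)\le Cn$. At each step, minimize $\Phi(\mathcal E(\sigma_i))$ over $\mathcal C$ to within $t\nu$. Then (C.6) holds at every step, with a larger constant. After $T=\lceil Ct^{-1}\log(n/\nu)\rceil$ steps we have $\Phi(\sigma_T)\le C\nu$. By (A.1) and (C.4),
$$1-\langle\Psi|\sigma_T|\Psi\rangle\le\langle\mathcal N\rangle_{\sigma_T}\le C\nu .$$
Take $\nu=cf$, with $c>0$ depending on $\ell$, so that $\nu\le\eta_1$ and this bound is at most $f/2$.

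*Copies.* Odd moments vanish by parity. There are at most $\Lambda^2$ others in (C.1), and each is needed to accuracy $\Omega_\ell(f/\Lambda^3)$. Hoeffding's inequality and a union bound give (C.1), with probability at least $1-\delta/2$, from $O_\ell(\Lambda^8f^{-2}\log(\Lambda/\delta))$ copies. Since $d=8\ell^3$, this is (2).

*Convex programs.* We use the following result [22]. Suppose a convex body has a weak membership oracle and known inner and outer balls. Then a convex function with an approximate evaluation oracle can be minimized over it, to any prescribed accuracy, in oracle-polynomial time. We apply it three times, each in polynomial dimension.

First, the pseudo-states of order $q_j$ are defined by one linear matrix inequality. Their coordinates have modulus at most one. The normalized trace is the centre of an inner ball of inverse-polynomial radius. Thus $L_{q_j}(p)^2$ can be evaluated from the Gram matrix of $p$.

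Second, this gives weak membership for the Gram matrices obeying (C.2). Their traces are at most $\Lambda+\Lambda^2$. Every constraint in (C.2) is a homogeneous upper bound whose right side is at least inverse-polynomial. The set therefore contains a ball of inverse-polynomial radius around a small multiple of the identity. Thus $\Phi$ can be evaluated on any table of moments.

Third, $\Phi(\mathcal E_\chi(\sigma))$ is convex in $\chi$. Let $\Lambda_g$ count the monomials of degree at most $g$. Trace preservation forces $\operatorname{Tr}\chi=1$. Within its affine constraints, $\mathcal C$ contains the ball of radius $1/\Lambda_g$ around $\chi=1/\Lambda_g$. Mixing slightly with this centre makes the computed $\chi$ exactly feasible.

The objective involves only moments of $\sigma_i$ of degree at most $2d+2g$, with polynomially bounded coefficients. Inverse-polynomial accuracy in these moments therefore suffices. We obtain it from polynomially many fresh runs of the current circuit, with failure probability $\delta/(2T)$ per step.

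*Compilation.* Factor $\chi_{II'}=\sum_kv_{kI}\overline{v_{kI'}}$. The Kraus operators are $A_k=\sum_Iv_{kI}\gamma_I$, and $W=\sum_k|k\rangle\otimes A_k$ is an isometry. Prepare the unit vector $\sum_{k,I}v_{kI}|k\rangle|I\rangle$ and apply $\gamma_I$ controlled on $I$. The component with the $I$ register in uniform superposition is $\Lambda_g^{-1/2}W$.

Oblivious amplitude amplification [23] implements an isometry from $r$ uses of a circuit, or its inverse, that contains it with amplitude $\sin(\pi/2r)$, where $r$ is odd. One extra qubit lowers our known amplitude to such a value, with $r=O(\sqrt{\Lambda_g})$. Each channel thus has a polynomial-size circuit, with the $k$ register discarded.

Compile the $T$ channels so that their total diamond-norm error is below both $f/2$ and the accuracy required of the moments. The final infidelity is at most $f$, and the total failure probability is at most $\delta$. ∎

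## Appendix D. Proof of the copy lower bound

*Proof of Theorem 2.* *The input.* For every sufficiently large multiple $\ell$ of four, there is a binary self-dual code of length $2\ell$ and minimum distance $w\ge c'\ell$, with $c'>0$ absolute [24]. We may assume $w\ge8$. Let $\mathcal K$ be the direct sum of $n/\ell$ copies of this code, and identify words with sets of Majorana indices.

Codewords have even sizes and even intersections, so their monomials commute. Let $\Xi$ be a product of joint eigenvectors on the blocks. Each block has definite parity, because the all-ones word is a codeword. Applying one Majorana operator where needed makes each block even.

An even monomial outside $\mathcal K$ anticommutes with some monomial of $\mathcal K$. Odd monomials have zero mean by parity. Hence $|\langle\Xi|\gamma_I|\Xi\rangle|$ is one on $\mathcal K$ and zero elsewhere.

*Its moments are sparse.* Let $N_j$ count the words of $\mathcal K$ of weight $j$, and put
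$$\beta=\sum_{0<j<2n}N_j\Big/\binom{2n}{j}.$$
The terms are symmetric under $j\mapsto2n-j$ and vanish for $0<j<w$.

For $w\le j\le\sqrt n$, a word meets at most $j/w$ blocks. If $n\ge2^\ell$, then $N_j\le(n2^\ell)^{j/w}\le n^{j/4}$. Since $\binom{2n}j\ge n^{j/2}$, the term is at most $n^{-j/4}$.

For $\sqrt n<j\le n$, include each index independently with probability $u=j/2n$. The most likely size is $j$, which thus has probability at least $1/(2n+1)$. Each block receives an odd number of indices with probability at least $u$. The term is therefore at most $(2n+1)e^{-j/2\ell}$.

For large $n$ these estimates give $\beta\le5n^{-w/4}$.

*One measurement.* Draw $R$ from the Haar measure on $SO(2n)$. The mean target is the maximally mixed even state $\rho_0$. Let $E$ be an effect, compressed to the even sector, and let $\pi_R$ and $\pi_0$ be its probabilities in $U_R\Xi$ and in $\rho_0$.

In the basis of Hermitian monomials, let $e_j$ be the vector of degree-$j$ coefficients of $E$, and let $x_j$ be the vector of degree-$j$ moments of $\Xi$. Then
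$$\pi_R-\pi_0=\sum_{0<j<2n}\langle e_j,(\wedge^jR)x_j\rangle,\qquad \sum_j\|e_j\|^2=2^{-n}\operatorname{Tr}E^2\le\pi_0/2 .$$
Each $\wedge^j$ is an irreducible representation of $O(2n)$, and $SO(2n)$ has index two. Schur orthogonality gives
$$\mathbb E\,\langle e_j,(\wedge^jR)x_j\rangle^2\le2\|e_j\|^2N_j\Big/\binom{2n}j .$$
By Minkowski's inequality and Cauchy–Schwarz, $\mathbb E(\pi_R-\pi_0)^2\le\beta\pi_0$. Summing over at most $A$ outcomes, the mean total variation distance between the two outcome laws is at most $\sqrt{A\beta}/2$.

*Adaptive transcripts.* Replace the target by $\rho_0$ one copy at a time, starting with the first. A history generated from $\rho_0$ is independent of $R$, so the preceding bound applies to each replacement. For $N$ copies, the two transcript laws are at mean distance at most $N\sqrt{A\beta}/2$.

On copies of $\rho_0$ the output is independent of $R$, and its mean fidelity with the target is at most $2^{1-n}$. It reaches fidelity $1/2$ with probability at most $2^{2-n}$. Success on the true targets thus requires
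$$\tfrac23\le2^{2-n}+\tfrac12N\sqrt{A\beta}.$$
For large $n$ this forces $N\ge n^{w/8}/\sqrt{5A}$, which proves the theorem. ∎
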